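# Generalized Independent Component Analysis of Markov Sources: The Exact Redundancy and a Universal Transformation That Attains It

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized independent component analysis (ICA) looks for a lossless binary representation of a random vector whose bits have the least total correlation. The task is also known as Barlow's factorial coding problem. We solve it asymptotically for memoryless and Markov sources.

For every non-lattice source with positive transition probabilities, the minimal total correlation of the whole vector, not divided by its length, converges to $\frac12(\rho-1-\ln\rho)$, where $\rho=\max\{1,V/W\}$. Here $V$ is the varentropy rate of the source, and $W$ is that of i.i.d. bits carrying the same entropy. Hence, asymptotically independent components exist exactly when $V\le W$.

We then show that the source need not be known. A single polynomial-time transformation attains this limit for almost every source of bounded order with at least two parameters. The word "almost" cannot be removed, although a second transformation keeps the total correlation bounded for every source. By comparison, the order permutation leaves a total correlation of $\Omega(\sqrt n)$ on $n$ symbols.

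## 1 Introduction

ICA represents an observed vector by components that are close to independent. Over a finite alphabet, and with no model for the mixture, it becomes the problem of Barlow et al. (1989): among all lossless binary recodings of the vector, find one that minimizes the sum of the bit entropies. The excess of this sum over the joint entropy is the total correlation, or redundancy.

Painsky (2018) studies how small this redundancy can be. With $d$ bits it is $\Theta(d)$ for the worst distribution, and bounded on average over the probability simplex. Neither result determines what happens for the standard source models, since a typical point of the simplex is almost incompressible. Moreover, the transformations depend on the distribution, and the cost of describing them is the main obstacle in the application to source coding.

Two questions remain. How well does a source with memory decompose? Must we know the source in order to decompose it?

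We answer both for Markov sources. Suppose $n$ symbols are recoded into about $Rn$ bits, and let $H$ and $V$ be the entropy and varentropy rates. Let $W$ be $R$ times the varentropy of a bit whose entropy is $H/R$. We show that for non-lattice sources the minimal redundancy converges to

$$
\Lambda=\begin{cases}0,&V\le W,\\[1mm] \dfrac12\left(\dfrac VW-1-\ln\dfrac VW\right),&V>W.\end{cases}\tag{1}
$$

For almost every source, the same limit is reached by a fixed transformation that uses no training data and no side information.

Section 2 reviews earlier work, and Section 3 formulates the problem. Section 4 proves the lower bound. Section 5 presents a transformation that meets it. Section 6 makes this transformation universal and shows the limits of universality.

## 2 Overview of Related Work

The first relevant line of work concerns factorial codes. Barlow et al. (1989) solved the case of geometric probabilities and showed that extra output bits can help. Schmidhuber (1992) proposed a learning heuristic. Painsky et al. (2016, 2017, 2018) developed a piecewise linear relaxation, the order permutation, and bounds for linear transformations. The relaxation runs in polynomial time for some structured sources. However, with a fixed number of pieces, its error guarantee is linear in $d$.

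A second line of work converts one given distribution into another. Kumagai and Hayashi (2017) reduce the approximate conversion of i.i.d. sources to a comparison of two Gaussian laws. Korzekwa et al. (2019) show that the second-order loss disappears when the two ratios of varentropy to entropy agree. Varentropy is also an invariant of fast finitary isomorphisms (Harvey and Peres, 2011). Schulte and Geiger (2017) study one-to-one maps onto words ordered by Hamming weight. They show that a uniform input remains at divergence about $\frac12\ln n$ from a biased i.i.d. target. We take variance matching and weight ordering from this literature. Our problem differs in that the target ranges over all product distributions and the source may be unknown.

We also use tools from one-to-one compression. These are the comparison of log-rank with information (Strassen, 1962; Kontoyiannis and Verdú, 2014), quantized sufficient statistics (Iri and Kosut, 2019), and enumerative coding (Cover, 1973). For prefix codes, not knowing a $k$-parameter source costs about $\frac k2\ln n$ for almost every source (Rissanen, 1984). For generalized ICA, we show that the corresponding cost tends to zero.

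## 3 Problem Formulation

### 3.1 Notation

Logarithms are natural. We write $h_b(p)$ for the binary entropy, $\phi_\Sigma$ for the centered Gaussian density with covariance $\Sigma$, and $|y|$ for the Hamming weight of a binary word. The varentropy of a bit is

$$v(p)=p(1-p)\ln^2\frac{1-p}{p}.$$

Let $X=(X_1,\dots,X_n)$ have components in $\{0,\dots,q-1\}$. Let $Y=g(X)\in\{0,1\}^d$, where $g$ is one-to-one, $2^d\ge q^n$ and $d/n\to R<\infty$. When $2^d=q^n$, this is the generalized binary ICA (BICA) problem of Painsky (2018). The objective is

$$
C(Y)=\sum_{j=1}^dH(Y_j)-H(Y)=\min_{Q}D(P_Y\|Q),\tag{2}
$$

where $Q$ ranges over product distributions. Denote its minimum over $g$ by $C_n^*$.

### 3.2 Markov Sources

A source of order $r\ge0$ is a stationary Markov chain with transition probabilities $\theta(a|u)>0$, where $u$ is a context of $r$ symbols. These sources form an open set $\Theta_r\subset\mathbb R^k$, with $k=q^r(q-1)$. We exclude the uniform source throughout. Implied constants may depend on the source.

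Write $\imath(x)=-\ln P(x)$, $H=\lim\mathbb E\,\imath(X)/n$ and $V=\lim\operatorname{Var}\imath(X)/n$. Let $S(x)\in\mathbb Z^k$ count the transitions $(u,a)$ with $a\ne0$. Let $\partial x$ consist of the first $r$ and the last $r$ symbols of $x$. The following facts are standard, and we derive them in the Appendix.

**Lemma 1.** *There are vectors $\alpha\neq0$ and $\mu$, a positive definite matrix $\Sigma$, and numbers $\alpha_0$ and $b(\cdot)$, all smooth in $\theta$, with the following properties.*

(a) *For every word, $\imath(x)=n\alpha_0+\langle\alpha,S(x)\rangle+b(\partial x)$. Moreover, $\theta$ is a smooth function of $\alpha$.*

(b) *The number of occurrences of any fixed word deviates from its mean by more than $t\sqrt n$ with probability $O(e^{-ct^2})$, for some $c>0$.*

(c) *For some probability distribution $\nu$, uniformly in $s$ and $e$,*
$$P(S=s,\ \partial X=e)=n^{-k/2}\left[\nu(e)\,\phi_\Sigma\!\left(\frac{s-n\mu}{\sqrt n}\right)+o(1)\right].$$

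Thus $\xi=(S-n\mu)/\sqrt n$ converges to $N(0,\Sigma)$, together with all its moments, and

$$
\imath(X)=nH+\sqrt n\,\langle\alpha,\xi\rangle+O(1),\qquad V=\alpha^T\Sigma\alpha>0.\tag{3}
$$

The *span* $\lambda$ is the infimum of the positive values of $\langle\alpha,\gamma\rangle$ over $\gamma\in\mathbb Z^k$. The source is *non-lattice* if $\lambda=0$.

If $\lambda>0$, then $\alpha$ is proportional to an integer vector. The lattice sources therefore lie on countably many smooth curves, and form a null set when $k\ge2$. The only case with $k=1$ is the binary memoryless source, whose components are already independent.

### 3.3 The Critical Rate

Define $\upsilon$ on $[0,\ln2]$ by $\upsilon(h_b(p))=v(p)$. For $0<p<\frac12$,

$$\upsilon'(h_b(p))=(1-2p)\ln\frac{1-p}{p}-2.$$

This expression is strictly decreasing in $p$ and is unbounded as $p\to0$. Hence $\upsilon$ is strictly concave, has infinite slope at $0$, and vanishes at both endpoints. It follows that

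$$W=R\,\upsilon(H/R)$$

increases strictly from $0$ to $\infty$ as $R$ increases from $H/\ln2$ to $\infty$. Let $R^*=R^*(\theta)$ be the unique rate at which $W=V$. It is continuous in $\theta$, and $\Lambda=0$ exactly when $R\ge R^*$.

## 4 Lower Bound on Generalized BICA

Let $K$ be the rank of a random word when the words are sorted by decreasing probability. For any distribution on at most $2^d$ words,

$$
\ln K\le\imath,\qquad P(\imath-\ln K>t)\le e^{-t}\sum_{j\le2^d}\frac1j\le(1+d)e^{-t}.\tag{4}
$$

**Theorem 1.** *Every source satisfies $\liminf_n C_n^*\ge\Lambda$.*

**Proof.** Let $g$ and $Q$ be optimal in (2), and let $p_1,\dots,p_d$ be the marginals of $Q$. Let $K$ be the rank of $X$, and let $J$ be the rank of a word drawn from $Q$, each under its own distribution. The rearrangement inequality gives

$$C_n^*\ge D(P_K\|P_J).$$

By (3) and (4), $(\ln K-nH)/\sqrt n$ converges in law to $N(0,V)$.

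Under $Q$, the information is a sum of independent terms with uniformly bounded third absolute central moments. Its mean is $E_n=\sum_jh_b(p_j)$ and its variance is $s_n^2=\sum_jv(p_j)$. Pass to a subsequence that attains the lower limit, and along which

$$\frac{s_n^2}{n}\to w,\qquad \frac{E_n-nH}{\sqrt n}\to t\in[-\infty,\infty].$$

By (4) and Lyapunov's theorem, $(\ln J-nH)/\sqrt n$ converges on $[-\infty,\infty]$ to $N(t,w)$. This limit is a point mass if $w=0$ or $t$ is infinite.

Divergence is jointly lower semicontinuous under weak convergence (Posner, 1975). The lower limit is therefore infinite in the point mass case. Otherwise,

$$\liminf_nC_n^*\ge\frac12\left(\frac{V+t^2}{w}-1-\ln\frac Vw\right).$$

Since $t$ is finite, $E_n/n\to H$. Concavity gives $s_n^2\le d\,\upsilon(E_n/d)$, so $w\le W$. The minimum of the right-hand side over $t$ and $0<w\le W$ is $\Lambda$. ∎

The order permutation is far from this bound. Up to complementing the bits, it outputs the binary expansion of $K-1$.

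**Proposition 1.** *For every source, the order permutation has $C(Y)=\Omega(\sqrt n)$.*

**Proof.** Let $F_j=P(K-1\ge2^j)$ for $j\ge0$. Bit $j$ alternates between $0$ and $1$ on runs of length $2^j$, and these runs have non-increasing probabilities. Hence it equals $1$ with a probability in $[F_j/2,1/2]$. By (4),

$$\ln2\sum_jF_j\ge\mathbb E\ln K\ge H(X)-O(\ln n).$$

Therefore

$$C(Y)\ge\sum_j\big[h_b(F_j/2)-F_j\ln2\big]-O(\ln n).$$

Each term is non-negative, and it is bounded away from zero when $F_j\in[\frac14,\frac34]$. By the central limit theorem for $\ln K$, this happens for $\Theta(\sqrt n)$ values of $j$. ∎

## 5 Generalized BICA via Weight Ordering

### 5.1 The Transformation

We treat known and unknown sources together. A *pilot rule* assigns to each word $x$ either "failure" or one of polynomially many sources $\theta'(x)$. The possible pilots have distinct binary labels of a common length $O(\ln n)$. For a known source, we take $\theta'\equiv\theta$.

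Primes denote quantities of the pilot, and $k$, $S$ and $\partial x$ refer to its order. Set

$$\ell=\lfloor n^{1/5}\rfloor,\qquad m=\big\lfloor\min\{d,\,nR^*(\theta')\}-\sqrt n\big\rfloor.$$

Choose a $(k-1)\times k$ matrix $A$ with

$$A\Sigma'A^T=I,\qquad A\Sigma'\alpha'=0.$$

All real parameters may be replaced by rational approximations within $1/n$. The word $x$ is transformed as follows.

1. For $1\le i<k$, compute
$$z_i=2\ell^2+\Big\lfloor\frac{\ell}{\sqrt n}\,\big(A(S(x)-n\mu')\big)_i\Big\rfloor.$$
2. The *cell* of $x$ is the set of words with the same pilot and the same $z$. Sort it by increasing *score* $\langle\alpha',S(x)\rangle+b'(\partial x)$. From now on, $K$ denotes the position of $x$ in its cell.
3. Let $B=\prod_i\binom{4\ell^2}{z_i}$. Write $K=(J-1)B+J_0$ with $1\le J_0\le B$.
4. The *header* is the $J_0$-th string among those made of $k-1$ blocks of length $4\ell^2$ with weights $z_1,\dots,z_{k-1}$.
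5. The *body* is the $J$-th pair $(y',y'')\in\{0,1\}^m\times\{0,1\}^\ell$ in increasing order of $|y'|+\sqrt2\,|y''|$.
6. Output the label, the header and the body, padded with zeros to length $d$.

Ties are broken in a fixed order. If some step is impossible, we call $x$ *irregular*. The map is one-to-one on the regular words. We send the irregular words to distinct unused outputs, which is possible because $2^d\ge q^n$.

The rows of $A$ measure the $k-1$ fluctuations of $S$ that are asymptotically uncorrelated with $\imath$. These are nearly independent Gaussians with unknown means, and so are the weights of i.i.d. blocks with unknown biases. The header thus turns our ignorance of the source into biases of individual bits, which (2) does not penalize.

The body carries the remaining fluctuation. Its short second part prevents the body probabilities from lying on a geometric progression.

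### 5.2 The Rank of a Source Word

**Lemma 2.** *Let $\theta,\theta_n\in\Theta_r$ with $\theta_n=\theta+O(n^{-2/5})$. Fix $\gamma\in\mathbb Z^k$ with $\kappa=\langle\alpha,\gamma\rangle>0$. Uniformly over words $x$ with pilot $\theta_n$,*

$$K\,P(x)\le\frac{e^{\kappa/2}}{\ell^{k-1}(2\pi)^{k/2}\sqrt{nV}}\left(e^{-\xi^T\Sigma^{-1}\xi/2}+o(1)\right).$$

**Proof.** Put $\Delta=\sqrt n/\ell$. Within a cell, $AS$ lies in a cube of side $\Delta$. Let $M$ be the square matrix obtained by appending the row $\alpha^T$ to $A$. Then

$$M\Sigma M^T\to\operatorname{diag}(1,\dots,1,V).$$

So $M$ and $M^{-1}$ are bounded, and $|\det M|\to\sqrt{V/\det\Sigma}$.

*Step 1: the pilot sorts almost correctly.* Since $\alpha-\alpha'=O(n^{-2/5})$, we can write $\alpha=c\alpha'+A^T\eta$, where $c-1$ and $\eta$ are $O(n^{-2/5})$. For two words in one cell, the difference in $\imath$ is therefore $c$ times the difference in score, up to $O(n^{-2/5}\Delta)=o(1)$.

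Hence, for some $t=\imath(x)+o(1)$, every word up to $x$ in its cell has information at most $t$. By Lemma 1(a), $\imath$ depends only on the pair $(s,e)=(S,\partial x)$. Counting words by their probabilities gives

$$
K\,P(x)\le(1+o(1))\sum_{e}\sum_sP(S=s,\ \partial X=e)\exp\big(\imath(s,e)-t\big).\tag{5}
$$

The inner sum is over those $s$ with $As$ in the cube and $\imath(s,e)\le t$.

*Step 2: lattice points in a thin slab.* Let $\mathcal E$ be the set of $s\in\mathbb Z^k$ with $As$ in the cube and $\langle\alpha,s\rangle$ in a given half-open interval of length $\kappa$. Put $L=\lfloor\sqrt\Delta\rfloor$. The translates $\mathcal E+i\gamma$, for $0\le i<L$, are disjoint.

Attach a unit cube to each of their points. The matrix $M$ maps the union into a box with $k-1$ sides of length $\Delta+O(L)$ and one side of length $L\kappa+O(1)$. Comparing volumes, uniformly in the cube and the interval,

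$$|\mathcal E|\le(1+o(1))\frac{\kappa\Delta^{k-1}}{|\det M|}.$$

*Step 3: summation.* Split the inner sum of (5) into slabs $i\kappa\le t-\imath(s,e)<(i+1)\kappa$, for $i\ge0$.

If $i\kappa\le\Delta$, then $s-S(x)=O(\Delta)=o(\sqrt n)$. By Lemma 1(c), each probability in the slab is $n^{-k/2}[\nu(e)\phi_\Sigma(\xi)+o(1)]$. In the other slabs each probability is $O(n^{-k/2})$, and the factors $e^{-i\kappa}$ sum to $o(1)$. Therefore

$$K\,P(x)\le\frac{\kappa}{1-e^{-\kappa}}\cdot\frac{\Delta^{k-1}n^{-k/2}}{|\det M|}\big(\phi_\Sigma(\xi)+o(1)\big).$$

The claim follows from $\kappa/(1-e^{-\kappa})\le e^{\kappa/2}$. ∎

### 5.3 The Probability of the Body

Suppose $m/n\to R_0>H/\ln2$. Choose $p<\frac12$ with $m\,h_b(p)=nH$, and put

$$w=\ln\frac{1-p}{p},\qquad \sigma^2=m\,v(p).$$

Then $p$ converges to a point of $(0,\frac12)$, and $\sigma^2/n\to R_0\upsilon(H/R_0)$.

Let $Q_{\rm body}$ make the body bits independent. Each bit of $y'$ equals $1$ with probability $p$, and each bit of $y''$ equals $1$ with probability $\tilde p=1/(1+e^{\sqrt2w})$. Whatever the value of $w$, Step 5 lists the bodies by decreasing probability. Let $Q_j$ be the probability of the $j$-th body.

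**Lemma 3.** *Uniformly over $j$ with $\ln j-nH=O(\sqrt n\ln n)$,*

$$-\ln(jQ_j)\le\frac12\ln(2\pi\sigma^2)+\frac{(\ln j-nH)^2}{2\sigma^2}+o(1).$$

**Proof.** Let $Z$ be the information of a random body. The number of bodies with information at most $s$ is

$$\mathcal N(s)=e^s\,\mathbb E\big[e^{Z-s}\,\mathbf 1\{Z\le s\}\big].$$

We have $Z=Z'+Z''$, where $Z'=nH+w(|y'|-mp)$. The term $Z''$ equals $\sqrt2w|y''|$ plus a deterministic quantity, and is $O(\ell)$.

Let $s-nH=O(\sqrt n\ln n)$. The local de Moivre–Laplace theorem has relative error $o(1)$ for deviations $o(m^{2/3})$. So each value of $Z'$ within $O(\ell)$ of $s$ has probability

$$(1+o(1))\,w\,\phi_{\sigma^2}(s-nH).$$

Given $y''$, the non-negative values of $s-Z$ are $w(U+i)$ for $i=0,1,\dots$. Here $U$ is the fractional part of $c-\sqrt2|y''|$, and $c$ depends only on $s$ and $n$. Keeping the terms $i\le\ell$ gives

$$\mathcal N(s)\ge(1-o(1))\,e^s\phi_{\sigma^2}(s-nH)\;\mathbb E\,\frac{we^{-wU}}{1-e^{-w}}.$$

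For each integer $f\ne0$, the $f$-th Fourier coefficient of $U$ has modulus $|1-\tilde p+\tilde pe^{2\pi\mathrm if\sqrt2}|^\ell$. This tends to zero and does not depend on $c$. Thus $U$ is asymptotically uniform, and the last expectation tends to $1$ uniformly in $s$.

Now fix $\varepsilon>0$ and take

$$s=\ln j-\ln\phi_{\sigma^2}(\ln j-nH)+\varepsilon.$$

Since $s=\ln j+O(\ln^2n)$, the densities at $s-nH$ and at $\ln j-nH$ have ratio tending to $1$. Hence $\mathcal N(s)\ge j$ for large $n$, which means that $-\ln Q_j\le s$. ∎

### 5.4 The Exact Redundancy

**Theorem 2.** *Let $\theta\in\Theta_r$. Suppose there are deterministic $\theta_n\in\Theta_r$ such that*

$$\theta_n=\theta+O(n^{-2/5}),\qquad P(\theta'(X)\ne\theta_n)=O(n^{-2}).$$

*Then the transformation of Section 5.1 satisfies $\limsup_nC(Y)\le\Lambda+\lambda/2$.*

**Proof.** For the pilot $\theta_n$ we have $m/n\to\min\{R,R^*\}>H/\ln2$. Hence $\sigma^2/n\to W_0=\min\{V,W\}$.

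By (2), it suffices to exhibit one product distribution $Q$. We use the output layout of $\theta_n$.

- Each label or padding bit takes its prescribed value with probability $1-n^{-2}$.
- The body has distribution $Q_{\rm body}$.
- Each bit of header block $i$ equals $1$ with probability
$$\frac12+\frac{\sqrt n\,(A(\mu-\mu'))_i}{4\ell}=\frac12+O(n^{-1/10}).$$

Call $x$ *typical* if its pilot is $\theta_n$, $\|\xi\|\le\ln n$, and $KP(x)\ge n^{-k-2}$. The first two conditions imply $z_i=2\ell^2+o(\ell^2)$, so they leave at most $n^{k-1}$ cells. In each cell, the words that violate the third condition have total probability at most $n^{-k-2}\sum_{j\le q^n}1/j$.

Atypical words therefore have probability $O(n^{-2})$. Since $-\ln Q=O(n\ln n)$ everywhere, they contribute at most $o(1)$ to $D(P_Y\|Q)$.

For a typical word, Lemma 2 and the third condition give $\ln K=\imath(x)+O(\ln n)$. Also $\ln B=O(n^{2/5})$. By (3),

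$$\ln J=nH+\sqrt n\,\langle\alpha,\xi\rangle+O(n^{2/5}),\qquad BJ/K=1+o(1).$$

In particular $J\le2^m$, so typical words are regular for large $n$.

Under $Q$, the weight of header block $i$ has variance $\ell^2(1+O(n^{-1/5}))$. The value $z_i$ differs from its mean by $\ell(A\xi)_i+O(1)$. By the de Moivre–Laplace theorem, the probability $Q_{\rm head}$ of the header satisfies

$$B\,Q_{\rm head}=(1+o(1))\,(2\pi\ell^2)^{-(k-1)/2}e^{-\|A\xi\|^2/2}.$$

The label and the padding have probability $1-o(1)$. Consequently,

$$\ln\frac{P(x)}{Q(g(x))}=\ln\big(KP(x)\big)-\ln(BQ_{\rm head})-\ln(JQ_J)+o(1).$$

Apply Lemmas 2 and 3. The powers of $\ell$ and of $2\pi$ cancel. For each $\varepsilon>0$ and large $n$, the right-hand side is at most

$$\frac\kappa2+\ln\big(e^{-\xi^T\Sigma^{-1}\xi/2}+\varepsilon\big)+\frac{\|A\xi\|^2}{2}+\frac12\ln\frac{\sigma^2}{nV}+\frac{n\langle\alpha,\xi\rangle^2}{2\sigma^2}+o(1).$$

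This expression is $O(1+\|\xi\|^2)$ in absolute value, so it is uniformly integrable. Take expectations, let $n\to\infty$, and then let $\varepsilon\to0$. We obtain

$$\limsup_nC(Y)\le\frac\kappa2-\frac k2+\frac{k-1}2+\frac12\ln\frac{W_0}V+\frac V{2W_0}=\frac\kappa2+\Lambda.$$

The infimum of $\kappa$ over the choices of $\gamma$ is $\lambda$. ∎

Theorem 1 and the constant pilot $\theta'\equiv\theta$ give our first main result.

**Theorem 3.** *Every source satisfies*

$$\Lambda\le\liminf_nC_n^*\le\limsup_nC_n^*\le\Lambda+\lambda/2.$$

*In particular, $C_n^*\to\Lambda$ for every non-lattice source. Such a source has a lossless representation with vanishing total correlation if and only if $R\ge R^*$.*

As an illustration, take memoryless sources with $q=4$ and $d=2n$, so that $g$ is a permutation. Both sources below are non-lattice. The values are rounded and use natural logarithms.

| Letter probabilities | $H$ | $V$ | $W$ | $\lim C_n^*$ |
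|---|---|---|---|---|
| $(0.4,\ 0.3,\ 0.2,\ 0.1)$ | 1.280 | 0.181 | 0.201 | 0 |
| $(0.85,\ 0.07,\ 0.05,\ 0.03)$ | 0.579 | 1.000 | 0.878 | 0.0044 |

By continuity, each regime of (1) contains an open set of sources.

## 6 Universal Generalized BICA

### 6.1 Optimality for Almost Every Source

**Theorem 4.** *Fix $q$ and $\bar r$. There are one-to-one maps $g_n$, depending only on $n,d,q$ and $\bar r$, with the following properties.*

(a) *Both $g_n$ and its inverse are computable in time polynomial in $n$.*

(b) *For every $r\le\bar r$ with $q^r(q-1)\ge2$, and Lebesgue-almost every $\theta\in\Theta_r$,*
$$\lim_nC(g_n(X))=\lim_nC_n^*=\Lambda.$$

**Proof.** We specify the pilot rule. Compute the empirical transition probabilities of order $\bar r$. Let $\hat r$ be the least $r$ such that, whenever two contexts share their last $r$ symbols, their empirical transition probabilities agree within $n^{-1/4}$. By Lemma 1(b), $\hat r$ is the least order of the source with probability $1-O(n^{-2})$. For almost every $\theta\in\Theta_r$, that order is $r$.

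Let $N$ be the largest power of $32$ not exceeding $n$. Partition the parameter space of order $\hat r$ into cubes of side $N^{-2/5}$. The pilot is the center of the cube that contains the empirical transition probabilities of order $\hat r$. We declare failure if an estimate is undefined or the center is not an admissible source.

The parameters within $N^{-9/20}$ of a cube boundary have measure $O(N^{-1/20})$. This is summable over the powers of $32$. By the Borel–Cantelli lemma, almost every $\theta$ avoids these sets for all large $N$.

The estimation error is $O(n^{-1/2}\ln n)=o(N^{-9/20})$ with probability $1-O(n^{-2})$. With that probability, the pilot is the center $\theta_n$ of the cube containing $\theta$. Almost every source is non-lattice, so Theorems 1 and 2 prove (b).

For (a), define the *type* of a word to be its first and last $\bar r$ symbols, together with its counts of all words of length $\bar r+1$. There are polynomially many types. Dynamic programming over the remaining counts gives the number of words of a given type with a given prefix. Hence each type can be indexed lexicographically, in both directions, in polynomial time (Cover, 1973).

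The pilot, the vector $z$ and the score depend only on the type. Their parameters are obtained from the rational pilot by linear algebra, logarithms, square roots and bisection. Break ties first by type and then lexicographically. Then $K$ is a sum of type sizes plus an index within one type. Headers and bodies are indexed in the same way, using binomial coefficients.

It remains to place the irregular words. They form a union of polynomially many types and final segments of cells. The unused outputs are of three kinds:

- outputs with an unused label;
- outputs with a used label and nonzero padding;
- a final segment of the list indexed by $K$, for one of the polynomially many pairs of a label and a vector $z$.

All these sets can be counted and indexed in polynomial time. We send the $i$-th irregular word to the $i$-th unused output. ∎

If running time is ignored, no bound on the order is needed. By Egorov's theorem, choose increasing $n_{\bar r}$ such that $C\le\Lambda+1/\bar r$ for all $n\ge n_{\bar r}$, outside a set of measure $2^{-\bar r}$ among the sources in (b). Use the map with bound $\bar r$ when $n_{\bar r}\le n<n_{\bar r+1}$. The Borel–Cantelli lemma then gives (b) for all orders at once.

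### 6.2 Bounded Redundancy for Every Source

**Theorem 5.** *There are one-to-one maps with property (a) of Theorem 4, again independent of the source, such that $\sup_nC(g_n(X))<\infty$ for every source of order at most $\bar r$.*

**Proof.** We change the label. It now records $\hat r$ and, for each word of length $\hat r+1$, its count divided by $\sqrt n$ and rounded down. Each rounded count is written in unary in a fixed field, so the label takes $O(\sqrt n)$ bits. The pilot is computed from the rounded counts.

There is no header. Thus a cell consists of the words with one label, and $J=K$. The body takes all remaining bits, so $m/n\to R$. Only polynomially many labels occur, and the running time argument is unchanged.

Let $r$ be the least order of the source. Let $\Xi-1$ be the largest deviation of a count of length $r+1$ from its mean, divided by $\sqrt n$. By Lemma 1(b), $\mathbb E\,\Xi^2=O(1)$.

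A unary bit located $t$ positions from the mean is constant except with probability $O(e^{-ct^2}+n^{-2})$. So the entropies of the label bits sum to $O(1)$. Let $Q$ give these bits their marginals, clipped to $[n^{-2},1-n^{-2}]$, and give the body the distribution $Q_{\rm body}$. The label then contributes $O(1)$ to the divergence.

Suppose $\hat r=r$ and $\Xi\le\ln n$. Then $\theta'-\theta=O(\Xi/\sqrt n)$, and $S$ varies by $O(\sqrt n)$ in the cell. Hence the words preceding $x$ have information at most $\imath(x)+O(\Xi)$.

A slab of unit width in $\langle\alpha,s\rangle$ contains $O(n^{(k-1)/2})$ count vectors of the cell, each of probability $O(n^{-k/2})$. Summing as in (5),

$$\ln\big(KP(x)\big)\le-\tfrac12\ln n+O(\Xi).$$

As in Theorem 2, we may also assume that $KP(x)\ge n^{-O(1)}$, and all excluded words contribute at most $o(1)$. Lemma 3 gives

$$-\ln(KQ_K)\le\tfrac12\ln n+O(\Xi^2).$$

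The sum of these two bounds has bounded expectation. ∎

### 6.3 The Limits of Universality

In general, one transformation cannot have the guarantees of both Theorem 4 and Theorem 5.

**Theorem 6.** *Let $q\ge3$, and let $\mathcal U$ be a nonempty open set of memoryless sources. No sequence of one-to-one maps satisfies both of the following:*

- *$C(g_n(X))\to0$ for almost every source in $\mathcal U$;*
- *$\sup_nC(g_n(X))<\infty$ for every non-lattice source in $\mathcal U$.*

In particular, take $\mathcal U$ inside the region $V<W$. Then no universal transformation is asymptotically optimal for all its non-lattice sources.

**Proof.** Suppose such maps exist, and parametrize the sources by $\alpha\in\mathbb R^{q-1}$. The lattice sources form a meagre set, and $C$ is continuous in $\alpha$. By Baire's theorem, $C$ is bounded by a constant $c_0$ on some ball, for all $n$.

By Fubini's theorem, we can choose $\alpha$ with rationally independent coordinates, and $\bar\beta>1$, with two properties. The sources $\beta\alpha$ lie in this ball for $1\le\beta\le\bar\beta$, and their redundancies $C_n(\beta)$ tend to zero for almost every such $\beta$.

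Let $P_\beta$ be the law of $Y$, and let $Q_\beta$ be the product of its marginals. Put $\tau=n^{-1/2}$. By bounded convergence and averaging, there is $\beta_0\in[1,1+\tau)$ such that the points $\beta_i=\beta_0(1+\tau)^i\le\bar\beta$ satisfy

$$\sum_iC_n(\beta_i)=o(\sqrt n).\tag{6}$$

For $c\ge1$, let $T_cP$ be the distribution proportional to $P^c$. Since $g_n$ is one-to-one, $T_cP_\beta=P_{c\beta}$. We show that $Q_\beta$ nearly obeys the same rule.

Represent a product distribution by the vector with coordinates $\omega_j=\arcsin\sqrt{p_j}$. Then

$$\sum_y\sqrt{Q(y)Q'(y)}=\prod_j\cos(\omega_j-\omega_j')\le e^{-\|\omega-\omega'\|^2/2}.\tag{7}$$

In these coordinates $T_c$ raises $\tan\omega_j$ to the power $c$. Differentiation shows that this map is $c$-Lipschitz and moves each coordinate by $O(c-1)$. The entropy of a bit is also Lipschitz in $\omega_j$. Define

$$\epsilon_i=\big\|\omega(Q_{\beta_{i+1}})-\omega(T_{1+\tau}Q_{\beta_i})\big\|.$$

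*The errors $\epsilon_i$ are bounded.* Consecutive sources have squared Hellinger distance $O(1/n)$ per symbol. So $\sum_y\min\{P_{\beta_i},P_{\beta_{i+1}}\}\ge c_1$ for some $c_1>0$. Moreover, $P_\beta(P_\beta>e^LQ_\beta)\le(c_0+1)/L$ for every $L>0$. Hence

$$\sum_y\min\{Q_{\beta_i},Q_{\beta_{i+1}}\}\ge e^{-L}\left(c_1-\frac{2(c_0+1)}L\right).$$

For a large fixed $L$ this is positive, and (7) bounds the distance between the two coordinate vectors. The map $T_{1+\tau}$ moves a vector by $O(\tau\sqrt d)=O(1)$. Thus $\epsilon_i=O(1)$.

*The error $\epsilon_i$ tends to zero if $C_n(\beta_i)$ and $C_n(\beta_{i+1})$ do.* Write $P=P_{\beta_i}$, $Q=Q_{\beta_i}$ and $T=T_{1+\tau}$. By Pinsker's inequality, $P/Q=1+o(1)$ on a set whose probability tends to $1$ under both $P$ and $Q$.

The second derivative of $c\mapsto\ln\sum_yP(y)^c$ is the varentropy of $T_cP$ divided by $c^2$, which is $O(n)$. The same holds for $Q$, because $v$ is bounded. Therefore $\mathbb E_P(TP/P)^2$ and $\mathbb E_Q(TQ/Q)^2$ are $e^{O(n\tau^2)}=O(1)$.

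By the Cauchy–Schwarz inequality, our set also has probability tending to $1$ under $TP$ and $TQ$. On it, $TP/TQ$ is constant up to a factor $1+o(1)$. Hence $TQ$ approaches $TP=P_{\beta_{i+1}}$ in total variation, and so it approaches $Q_{\beta_{i+1}}$. By (7), $\epsilon_i\to0$.

*The resulting identity.* These two claims and (6) give $\sum_i\epsilon_i=o(\sqrt n)$. By the Lipschitz bounds, $Q_{\beta_i}$ and $T_{\beta_i/\beta_0}Q_{\beta_0}$ are at distance $o(\sqrt n)$, and their entropies differ by $o(n)$.

Place mass $1/n$ at the absolute log-odds of each bit of $Q_{\beta_0}$. Along a subsequence, these measures converge to a finite measure $\chi$ on $[0,\infty]$. Let $H(\beta)$ be the entropy rate of the source $\beta\alpha$. Since $Q_\beta$ has entropy $nH(\beta)+O(1)$,

$$H(\beta)=\int h_b\Big(\frac1{1+e^{\beta w}}\Big)\,d\chi(w),\qquad1\le\beta\le\bar\beta.\tag{8}$$

Define

$$F(\beta)=\ln\Big(1+\sum_{a=1}^{q-1}e^{-\beta\alpha_a}\Big),\qquad G(\beta)=\int\ln(1+e^{-\beta w})\,d\chi(w).$$

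Equation (8) states that $F-\beta F'=G-\beta G'$. So $F=G+c_2\beta$ for some constant $c_2$. The function $G$ is analytic in $\operatorname{Re}\beta>0$. By analytic continuation,

$$1+\sum_ae^{-\beta\alpha_a}=e^{G(\beta)+c_2\beta}$$

throughout that half-plane, so the left-hand side has no zeros there.

We now find such a zero. For small $\beta_*>0$, the $q\ge3$ numbers $1$ and $e^{-\beta_*\alpha_a}$ are nearly equal, so they are the side lengths of a polygon. Thus $1+\sum_a\zeta_ae^{-\beta_*\alpha_a}=0$ for some $\zeta_a$ of modulus one.

By Kronecker's theorem, suitable vertical translates of $1+\sum_ae^{-\beta\alpha_a}$ converge locally uniformly to the nonconstant function $1+\sum_a\zeta_ae^{-\beta\alpha_a}$. By Hurwitz's theorem, these translates have zeros near $\beta_*$. This is a contradiction. ∎

## 7 Discussion

For a non-lattice Markov source, the limiting value of Barlow's objective at a given rate depends only on the entropy and the varentropy. Independent bits of a given total entropy can have only so much varentropy, and this is the only obstruction. When it is absent, Pinsker's inequality shows that $g(X)$ is within vanishing total variation of independent bits. The basic generative assumption of ICA then holds asymptotically without being imposed.

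Theorem 4 shows that the transformation can be fixed before the source is seen. This does not conflict with Rissanen's bound. The unknown parameters are moved into the marginals, which a compressor must still learn.

Our results have several limits. For lattice sources we determine the redundancy only within $\lambda/2$. We assume positive transition probabilities and give no rate of convergence. Finally, the degree of the polynomial running time grows with the number of source parameters.

## Appendix: Proof of Lemma 1

Write $ua$ for the context that follows $u$ after the symbol $a$. The transitions $(u,0)$ form a tree directed towards the all-zero context, together with a loop at that context.

Let $\alpha_0=-\ln\theta(0|0\cdots0)$. Define $f$ along the tree by $f(0\cdots0)=0$ and

$$-\ln\theta(0|u)=\alpha_0+f(u)-f(u0).$$

Then define $\alpha_{u,a}$ by

$$-\ln\theta(a|u)=\alpha_0+\alpha_{u,a}+f(u)-f(ua),$$

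so that $\alpha_{u,0}=0$. Summing along a word gives the formula in (a). The boundary terms and the initial probability are absorbed in $b$.

Summing $\theta(a|u)$ over $a$ shows that $e^{\alpha_0}$ and $e^f$ are the Perron eigenvalue and eigenvector of the context graph with weights $e^{-\alpha_{u,a}}$. Thus $\alpha$ determines $\theta$ smoothly, and $\alpha=0$ gives the uniform source.

For (b), a centered word count is a martingale with bounded increments plus a bounded term, by the Poisson equation of a finite chain. Azuma's inequality applies. The same equation expresses the asymptotic covariance $\Sigma$ of $S$ as a rational function of $\theta$. The mean rate $\mu$ is rational in $\theta$ as well.

For (c), we use the local limit theorem for integer-valued additive functionals of a finite irreducible aperiodic chain (Krámli and Szász, 1983). It gives (c), with $\nu$ the product of two copies of the stationary law, under two conditions:

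1. the transition matrix twisted by $e^{\mathrm it_{u,a}}$, where $t_{u,0}=0$, has spectral radius below $1$ for all $t\notin2\pi\mathbb Z^k$;
2. $\Sigma$ is nonsingular.

By Wielandt's theorem, spectral radius $1$ forces $e^{\mathrm it_{u,a}}=c\,\psi(u)/\psi(ua)$, with $c$ and $\psi$ of modulus one. The loop gives $c=1$, and the tree then makes $\psi$ constant. Hence $t\in2\pi\mathbb Z^k$.

Similarly, $t^T\Sigma t=0$ forces the martingale increments to vanish, so $t_{u,a}=c+\psi(u)-\psi(ua)$ for real $c$ and $\psi$. The loop and the tree give $t=0$. ∎

## Bibliography

Barlow, H. B., Kaushal, T. P., and Mitchison, G. J. 1989. Finding minimum entropy codes. *Neural Computation*, 1.

Cover, T. M. 1973. Enumerative source encoding. *IEEE Trans. Inf. Theory*, 19.

Harvey, N., and Peres, Y. 2011. An invariant of finitary codes with finite expected square root coding length. *Ergodic Theory Dynam. Systems*, 31.

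Iri, N., and Kosut, O. 2019. Fine asymptotics for universal one-to-one compression of parametric sources. *IEEE Trans. Inf. Theory*, 65.

Kontoyiannis, I., and Verdú, S. 2014. Optimal lossless data compression: non-asymptotics and asymptotics. *IEEE Trans. Inf. Theory*, 60.

Korzekwa, K., Chubb, C. T., and Tomamichel, M. 2019. Avoiding irreversibility: engineering resonant conversions of quantum resources. *Phys. Rev. Lett.*, 122.

Krámli, A., and Szász, D. 1983. Random walks with internal degrees of freedom I: local limit theorems. *Z. Wahrsch. Verw. Gebiete*, 63.

Kumagai, W., and Hayashi, M. 2017. Second-order asymptotics of conversions of distributions and entangled states based on Rayleigh-normal probability distributions. *IEEE Trans. Inf. Theory*, 63. arXiv:1306.4166.

Painsky, A. 2018. *Generalized Independent Components Analysis Over Finite Alphabets*. PhD dissertation. arXiv:1809.05043.

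Painsky, A., Rosset, S., and Feder, M. 2016. Generalized independent component analysis over finite alphabets. *IEEE Trans. Inf. Theory*, 62.

Painsky, A., Rosset, S., and Feder, M. 2017. Large alphabet source coding using independent component analysis. *IEEE Trans. Inf. Theory*, 63.

Painsky, A., Rosset, S., and Feder, M. 2018. Linear independent component analysis over finite fields: algorithms and bounds. *IEEE Trans. Signal Process.*, 66.

Posner, E. C. 1975. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*, 21.

Rissanen, J. 1984. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory*, 30.

Schmidhuber, J. 1992. Learning factorial codes by predictability minimization. *Neural Computation*, 4.

Schulte, P., and Geiger, B. C. 2017. Divergence scaling of fixed-length, binary-output, one-to-one distribution matching. arXiv:1701.07371.

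Strassen, V. 1962. Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*.
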